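# Pathwise entropy and the rate of the maximum likelihood estimator in Brownian semimartingale models with limited memory

Claude

*Autonomous unpublished manuscript*

We consider maximum likelihood estimation in the model $dX_t=\beta_t^\theta\,dt+\sigma_t\,dW_t$, with the error measured in the random metric

$$h_t^2(\theta,\psi)=\int_0^t|\sigma_s^{-1}(\beta_s^\theta-\beta_s^\psi)|^2\,ds.$$

We bound the error in terms of the ordinary metric entropy of the parameter space under $h_t$, computed on the single observed path. The rate equation is that of the white noise model, with the entropy multiplied by a factor that measures the memory of the covariate process. The parameter space is arbitrary, and no mixing, recurrence or deterministic control of $h_t$ is required. For diffusions in $\mathbb R^d$ with bounded measurable drift the factor is of order $d\log t$, and we show that no estimator admits a factor of smaller order. The main tool is a theorem that converts the random nets of the observed path into deterministic ones.

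*Keywords:* continuous semimartingale; multidimensional diffusion; maximum likelihood estimation; random entropy; random rate of convergence

## 1. Introduction

In regression with a fixed design, the error of least squares is bounded by the solution of an equation involving the entropy integral of the model. For independent random designs the same holds with the entropy computed at the observed design points. Random entropies of this kind are a basic tool of empirical process theory (Giné and Zinn 1984; van de Geer 2000). They require no knowledge of the design distribution, and they ignore the behaviour of the model in places that the data do not visit.

Van Zanten (2005) studied the corresponding problem for the model

$$dX_t=\beta_t^{\theta}\,dt+\sigma_t\,dW_t,\qquad \theta\in\Theta,\tag{1.1}$$

in which the design is generated by the noise itself. Building on van de Geer (1995) and Nishiyama (1999), he related the rate of the maximum likelihood estimator (MLE) to the random metric

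$$h_t^2(\theta,\psi)=\int_0^t|\sigma_s^{-1}(\beta_s^\theta-\beta_s^\psi)|^2\,ds.\tag{1.2}$$

His entropy is not the entropy of the observed metric space $(\Theta,h_t)$, since the nets must be chosen before the path is seen. In applications they are obtained by bounding $h_t$ above and below by deterministic metrics. He singled out the need for such bounds as the essential restriction of the method.

As far as we know, the later general theory for dependent data has kept a restriction of this type. Ziemann et al. (2022) use entropy in the uniform norm, and Rakhlin et al. (2015) use covers of a whole tree of possible designs. Block et al. (2024) assume bounded conditional densities, and measure complexity on a large independent sample from the dominating measure. Wu et al. (2022) construct sequential covers for i.i.d. covariates from combinatorial dimensions. Bounds that involve only the observed design are known for parameter spaces with special geometry, namely balls in Hilbert or UMD spaces (Abbasi-Yadkori et al. 2011; Foster et al. 2017). For recurrent scalar diffusions, Loukianova and Loukianov (2008) treat drift estimation through deterministic equivalents of additive functionals.

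The aim of this paper is to replace deterministic nets by the observed ones, for arbitrary parameter spaces, and to find what this costs. Let $N_t(\varepsilon)$ be the largest number of points of $\Theta$ whose mutual $h_t$-distances exceed $\varepsilon$, and call

$$H_t(\varepsilon)=1+\log N_t(\varepsilon)$$

the *pathwise entropy*. We show that, simultaneously for all $t$, the error of the MLE is at most a universal multiple of

$$r_t=\inf\Big\{r>0:\int_0^r\sqrt{m(\varepsilon)H_t(\varepsilon)}\,d\varepsilon\le r^2\Big\},\tag{1.3}$$

apart from a sub-Gaussian remainder. For $m=1$ this is the classical rate equation.

Informally, $m$ is the number of bits that the covariate process can carry from its past to its future, the clock included. For a Markov chain it is the logarithm of the number of states times the horizon. For a diffusion in $\mathbb R^d$ with bounded measurable drift it is of order $d\log t$. The diffusion may be ergodic, null recurrent, transient or time-inhomogeneous. We also prove that this order cannot be improved by any estimator, and that the bound fails by a polynomial factor without a condition on the memory.

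The proof rests on a geometric result that does not involve the noise. Suppose that an approximation to $\theta$ is given. We cut time into about $H_t(\varepsilon)$ blocks that carry equal shares of the approximation error. A net computed from a suitable half of the blocks is then accurate on most of the other half. The two halves interact only at the cuts, so this net can be replaced by a deterministic list at a cost of $m$ bits per cut. Splicing elements of the list into the approximation halves its error. The half-sample argument goes back to Vapnik and Chervonenkis (1971), and the repeated correction of errors is in the spirit of boosting (Freund 1995).

Two limitations should be noted. We use the entropy of all of $\Theta$ rather than that of a ball around the true parameter. Also, the factor $m$ is sharp over the class of models considered, but not for each of them. Where deterministic control of $h_t$ is available, the theorems of van Zanten (2005) can therefore be better by logarithmic factors.

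Section 2 introduces the memory condition and constructs the deterministic nets. Section 3 derives a uniform exponential inequality. Section 4 contains the results on the MLE and the matching lower bound. Examples are given in Section 5, and a density estimate is proved in the Appendix. We write $a\lesssim b$ if $a\le Cb$. Outside Section 5, all such constants $C$ are universal.

## 2. Deterministic nets for a random metric

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions and carry a $d$-dimensional Brownian motion $W$. We write the standardized drifts in (1.1) as

$$\sigma_s^{-1}\beta_s^\theta=a_\theta(s,Z_s).$$

Here the covariate $Z$ is an adapted càdlàg process in a Polish space $E$, and the $a_\theta$ are Borel maps into $\mathbb R^d$ with $\int_0^t|a_\theta(s,Z_s)|^2ds<\infty$ for all $t$. To avoid questions of measurability we take $\Theta$ countable; see the remark after Theorem 4.1. For a set of times $U$ put

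$$h_U^2(\theta,\psi)=\int_U|a_\theta(s,Z_s)-a_\psi(s,Z_s)|^2\,ds,$$

so that $h_t=h_{[0,t]}$. The pseudo-metric $h_U$ depends only on the restriction $Z_U$ of the path to $U$.

**Definition 2.1.** *Let $\nu\ge1$, let $L\ge2$ be an integer, and let $\zeta$ be a random variable with values in $[0,L]$. The model has memory $(\nu,L)$ up to time $\zeta$ if the following conditions hold.*

(i) *$|a_\theta(s,Z_s)-a_\psi(s,Z_s)|\le L$ for all $\theta,\psi$ and almost all $s\le\zeta$.*

(ii) *Let $\delta\in(0,1]$, and let $I_i=[s_i,t_i]\subset[0,L]$, $i=1,\dots,k$, satisfy $s_i\ge t_{i-1}+\delta$, where $t_0=0$. Then there are probability measures $Q_i$ on the spaces of paths over $I_i$ such that*

$$\mathbb P\big((Z_{I_1},\dots,Z_{I_k})\in\cdot\,,\ t_k<\zeta\big)\le(L/\delta)^{\nu k}\,Q_1\otimes\dots\otimes Q_k.\tag{2.1}$$

*In this case we put $m(\varepsilon)=\nu\log(L+L/\varepsilon)$.*

Condition (ii) does not ask for any decay of dependence. The constant may grow exponentially in the number of pieces and may blow up as the gaps shrink. The requirement is that it does not grow with the lengths of the pieces. For Markov processes this follows from an upper bound on the transition probabilities over short times.

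**Lemma 2.1.** *Let $Z$ be a Markov process with transition kernels $P_{s,t}$. Suppose that for a Borel set $S$ and a probability measure $\mu$,*

$$P_{s,s+\delta}(z,\cdot\cap S)\le(L/\delta)^\nu\mu\qquad(z\in S,\ s\le L,\ 0<\delta\le1).$$

*Then (2.1) holds with the event $\{t_k<\zeta\}$ replaced by $\{Z_s\in S\text{ for all }s\le t_k\}$.*

**Proof.** Let $Q_i$ be the law on $I_i$ of the process started from $\mu$ at time $s_i$. For measurable $F\ge0$, the Markov property at $s_i$ and $s_i-\delta$ gives

$$\mathbb E\big[F(Z_{I_i})1\{Z_{s_i-\delta}\in S,\,Z_{s_i}\in S\}\,\big|\,Z_{[0,s_i-\delta]}\big]\le(L/\delta)^\nu\int F\,dQ_i .$$

Applying this for $i=k,\dots,1$ proves the inequality on product sets, and hence on all measurable sets. □

For example, every Markov chain with at most $L$ states satisfies (ii) with $\nu=1$. Since $a_\theta$ may ignore some coordinates of $Z$, hidden Markov covariates are covered as well.

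For the rest of this section we assume that the model has memory $(\nu,L)$ up to time $\zeta$. Given integers $n,K\ge1$, consider a family of at most $K$ pairwise disjoint, non-degenerate closed intervals in $[1/n,L]$ with endpoints in $\mathbb Z/n$. Divide the family into two groups, possibly empty, and let $U$ and $V$ be the unions of the groups. We call $(U,V)$ an *$(n,K)$-configuration*. The number of configurations is at most $\big(1+2\binom{Ln}{2}\big)^K\le(Ln)^{2K}$.

The next lemma is the only place where (2.1) is used. It says that a net computed on $U$, when viewed on $V$, is close to a list chosen in advance.

**Lemma 2.2.** *Let $\varepsilon>0$, $N\ge1$ and $y\ge0$, and let $n,K\ge1$ be integers. There is a non-random set $\Lambda\subset\Theta$ with*

$$1\le|\Lambda|\le N^2(Ln)^{(\nu+4)K}e^y$$

*such that the following holds with probability at least $1-e^{-y}$. For every $t\le\zeta$ with $N_t(\varepsilon)\le N$, every $(n,K)$-configuration $(U,V)$ inside $[0,t)$ and every $\theta\in\Theta$, there are $\psi\in\Theta$ and $\lambda\in\Lambda$ with*

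$$h_U(\theta,\psi)\le\varepsilon,\qquad h_V(\psi,\lambda)\le2\varepsilon .$$

**Proof.** Fix an enumeration of $\Theta$ and a configuration $(U,V)$. For a path $z$ on $U$, run through $\Theta$ and keep a point if its $h_U$-distance from every point kept earlier exceeds $\varepsilon$. Let $G_U(z)$ be the set of kept points if there are at most $N$ of them, and the empty set otherwise. Define $G_V(z')$ for paths $z'$ on $V$ in the same way.

If $G_V(z')$ is non-empty, assign each parameter to the first point of $G_V(z')$ within $h_V$-distance $\varepsilon$. This divides $\Theta$ into at most $N$ sets of $h_V$-diameter at most $2\varepsilon$, which we call the *$z'$-cells*. If $G_V(z')$ is empty, there are no cells.

Say that $z$ is *$z'$-new* relative to paths $z_1,\dots,z_J$ if some $z'$-cell meets $G_U(z)$ but none of the sets $G_U(z_l)$. This is a measurable condition, because $\Theta$ is countable. Among any $J+1$ paths, at most $N$ are $z'$-new relative to the others, since each cell accounts for at most one of them.

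Let $Q_U$ and $Q_V$ be the products of the measures $Q_i$ in (2.1) over the two groups. Draw $z,z_1,\dots,z_J$ from $Q_U$ and $z'$ from $Q_V$, all independently. By exchangeability, $z$ is $z'$-new with probability at most $N/(J+1)$. By Fubini's theorem we can fix $z_1,\dots,z_J$ so that this bound still holds. Take $J=\lfloor N(Ln)^{(\nu+2)K}e^y\rfloor$. Then (2.1) with $\delta=1/n$ gives

$$\mathbb P\big(Z_U\text{ is }Z_V\text{-new},\ U\cup V\subset[0,\zeta)\big)\le\frac{(Ln)^{\nu K}N}{J+1}\le(Ln)^{-2K}e^{-y}.\tag{2.2}$$

Let $\Lambda$ be the union of the sets $G_U(z_l)$ over all $l$ and all configurations, or a single point if this union is empty. Its size is as stated. With probability at least $1-e^{-y}$, none of the events in (2.2) occurs.

Suppose this is so, and let $t$, $(U,V)$ and $\theta$ be as in the statement. Since $h_U$ and $h_V$ are bounded by $h_t$, the sets $G_U(Z_U)$ and $G_V(Z_V)$ are non-empty. Choose $\psi\in G_U(Z_U)$ with $h_U(\theta,\psi)\le\varepsilon$. As $Z_U$ is not $Z_V$-new, the cell of $\psi$ contains a point $\lambda\in\Lambda$. □

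To exploit this we need closeness on $U$ to imply closeness on most of $V$. The following lemma, which is purely deterministic, provides a suitable division.

**Lemma 2.3.** *Let $I_1,\dots,I_k$ be disjoint intervals in $[0,t]$, let $\tau>0$ and $\theta\in\Theta$, and suppose that $N_t(\varepsilon)\le N$. The intervals can be divided into two groups, with unions $U$ and $V$, so that for every $\psi\in\Theta$,*

$$\Big(\sum_{i}\tau\wedge h_{I_i}^2(\theta,\psi)\Big)^{1/2}\le2\min\{h_U(\theta,\psi),h_V(\theta,\psi)\}+3\varepsilon+2\sqrt{\tau\log 2N}.$$

**Proof.** Denote the left-hand side by $\bar h(\theta,\psi)$. Then $\bar h$ is a pseudo-metric, and $\bar h\le h_t$. Let $\{\theta_l\}$ be an $\varepsilon$-net for $h_t$ with at most $N$ points, and put $v_{il}=1\wedge(h_{I_i}^2(\theta,\theta_l)/\tau)$.

Assign the intervals to $U$ or $V$ by independent tosses of a fair coin. Since $(1+e^{-v})/2\le e^{-v/4}$ for $v\in[0,1]$, the sum

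$$\sum_{l}\ \sum_{A\in\{U,V\}}\exp\Big(\tfrac14\sum_iv_{il}-\sum_{i:I_i\subset A}v_{il}\Big)$$

has expectation at most $2N$. Fix an assignment for which the sum is at most $2N$. Then every exponent is at most $\log 2N$. So for all $l$ and for $A=U,V$,

$$\bar h^2(\theta,\theta_l)\le4h_A^2(\theta,\theta_l)+4\tau\log 2N .$$

Given $\psi$, choose $l$ with $h_t(\psi,\theta_l)\le\varepsilon$. The claim follows from $\bar h(\theta,\psi)\le\bar h(\theta,\theta_l)+\varepsilon$ and $h_A(\theta,\theta_l)\le h_A(\theta,\psi)+\varepsilon$. □

Our nets will consist of *switching parameters*, by which we mean step functions $\pi:[0,L]\to\Theta$ with finitely many steps. We put $a_\pi(s,z)=a_{\pi(s)}(s,z)$ and extend $h_U$ accordingly. Elements of $\Theta$ are identified with constant functions.

An *update* is specified by a configuration $(U,V)$ and two points $\lambda,\lambda'\in\Theta$. It acts on a switching parameter by setting it equal to $\lambda'$ on $U$ and to $\lambda$ on $V$, and leaving it unchanged elsewhere. For integers $j\ge0$ and $p\ge1$, let

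$$\rho_j=2^{-j}L^2,\qquad c(j,p)=\nu p\log(2^jLp).$$

**Theorem 2.4.** *For every $x\ge0$ there are non-empty, non-random sets of updates $\mathcal U_{j,p}$ with*

$$\log|\mathcal U_{j,p}|\lesssim c(j,p)+x,$$

*and an event $\Omega_1$ of probability at least $1-e^{-x}/2$, on which the following holds. Let $t\le\zeta$ and $H_t(\rho_j/50)\le p$. Let $\theta\in\Theta$, and let $\pi$ be a switching parameter with $h_t(\theta,\pi)\le\rho_j$. Then some update in $\mathcal U_{j,p}$, acting only inside $[0,t)$, turns $\pi$ into a switching parameter $\pi'$ with $h_t(\theta,\pi')\le\rho_{j+1}$.*

**Proof.** For each pair $(j,p)$, apply Lemma 2.2 with

$$\varepsilon=\rho_j/50,\quad N=e^{p-1},\quad K=100p,\quad n=4^{j+6}p,\quad y=x+j+p+2 .$$

The exceptional probabilities add up to less than $e^{-x}/2$. Let $\Omega_1$ be the event on which all the conclusions hold. Let $\mathcal U_{j,p}$ consist of all updates formed from an $(n,K)$-configuration and two points of the corresponding set $\Lambda$. Then $|\mathcal U_{j,p}|\le(Ln)^{2K}|\Lambda|^2$. The size bound follows because $\log(Ln)\lesssim\log(2^jLp)$ and $j+p+2\lesssim c(j,p)$.

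Now work on $\Omega_1$, with $t,\theta,\pi$ as in the statement. Write $\rho=\rho_j$ and $\tau=\rho^2/K$. The function $F(s)=h_s^2(\theta,\pi)$ is non-decreasing, and $F(t)\le K\tau$.

Consider the grid intervals $[i/n,(i+1)/n]$ contained in $[1/n,t)$. Discard such an interval if $F(i/n)<l\tau\le F((i+1)/n)$ for some $l\in\{1,\dots,K-1\}$. At most $K-1$ intervals are discarded. The maximal runs of the remaining ones form at most $K$ disjoint closed intervals, which we call blocks. Each block $I$ satisfies $h_I^2(\theta,\pi)\le\tau$.

The part $D$ of $[0,t]$ outside the blocks has length at most $(K+1)/n$. By condition (i) and $L\ge2$,

$$h_D^2(\theta,\pi)\le(K+1)L^2/n\le\rho^2/100 .$$

Divide the blocks as in Lemma 2.3. This gives an $(n,K)$-configuration $(U,V)$ inside $[0,t)$. Take $\psi$ and $\lambda$ from Lemma 2.2. Since $\log 2N\le p$, the triangle inequality and Lemma 2.3 give

$$\Big(\sum_{I\subset V}\tau\wedge h_I^2(\theta,\lambda)\Big)^{1/2}\le h_V(\psi,\lambda)+2h_U(\theta,\psi)+3\varepsilon+2\sqrt{\tau p}\le7\varepsilon+\rho/5=0.34\,\rho .$$

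Lemma 2.2 applied to $(V,U)$ gives a point $\lambda'\in\Lambda$ satisfying the same bound on the blocks of $U$.

Replace $\pi$ by $\lambda$ on those blocks $I\subset V$ for which $h_I^2(\theta,\lambda)\le\tau$. Replace it by $\lambda'$ on those blocks $I\subset U$ for which $h_I^2(\theta,\lambda')\le\tau$. This is an update in $\mathcal U_{j,p}$. On every block $I\subset V$ the result satisfies $h_I^2(\theta,\pi')\le\tau\wedge h_I^2(\theta,\lambda)$, and similarly on $U$. Therefore

$$h_t^2(\theta,\pi')\le2(0.34\rho)^2+\rho^2/100<\rho^2/4 .\qquad\square$$

By condition (i), the diameter of $\Theta$ is at most $\rho_0$. Fix $p_0,\dots,p_{j-1}$ and apply all possible sequences of updates to a fixed parameter. This produces a deterministic set whose log-cardinality is $\lesssim\sum_{l<j}(c(l,p_l)+x)$. On $\Omega_1$ it is a $\rho_j$-net of $(\Theta,h_t)$ whenever $t\le\zeta$ and $H_t(\rho_l/50)\le p_l$ for all $l<j$.

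In contrast to Definition 3.1 of van Zanten (2005), the net point assigned to a parameter depends on the path. The next section shows that this does no harm in the chaining.

## 3. A uniform exponential inequality with pathwise entropy

Fix $\theta_0\in\Theta$ and consider the continuous local martingales

$$M_t^\theta=\int_0^t(a_\theta-a_{\theta_0})(s,Z_s)\cdot dW_s .$$

The bracket of $M^\theta-M^\psi$ at time $t$ is $h_t^2(\theta,\psi)$. In the following inequality, both the radius and the entropy are random.

**Theorem 3.1.** *Suppose that the model has memory $(\nu,L)$ up to time $\zeta$, and let $x\ge0$. With probability at least $1-e^{-x}$, for all $t\le\zeta$ and all $\theta\in\Theta$,*

$$|M_t^\theta|\lesssim\int_0^{h_t(\theta,\theta_0)}\sqrt{H_t(\varepsilon)\big(m(\varepsilon)+\nu\log H_t(\varepsilon)\big)+x}\ d\varepsilon .\tag{3.1}$$

**Proof.** For a switching parameter $\pi$, put $M(\pi)=\int_0^L(a_\pi-a_{\theta_0})(s,Z_s)\cdot dW_s$. For non-random $\pi,\pi'$ and $\rho,w>0$, Bernstein's inequality (Revuz and Yor 1999, pp. 153–154) gives

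$$\mathbb P\big(|M(\pi)-M(\pi')|>\rho\sqrt{2w},\ h_L(\pi,\pi')\le\rho\big)\le2e^{-w}.\tag{3.2}$$

Take $\mathcal U_{j,p}$ and $\Omega_1$ from Theorem 2.4. A *chain* consists of integers $0\le i\le j$, integers $p_i,\dots,p_j\ge1$, and one update from each $\mathcal U_{l,p_l}$, $i\le l\le j$. Applying the updates in turn to $\pi_i=\theta_0$ produces non-random switching parameters $\pi_{i+1},\dots,\pi_{j+1}$. Give the chain the weight

$$w=\sum_{l=i}^j\big(\log|\mathcal U_{l,p_l}|+l+p_l+x+3\big).$$

Summing first over the updates and then over the $p_l$, we find

$$\sum_{\text{chains}}e^{-w}\le\sum_{0\le i\le j}\prod_{l=i}^je^{-l-x-3}\le\sum_{j\ge0}(j+1)e^{-j-x-3}\le e^{-x}/4 .$$

By (3.2), there is an event $\Omega_2$ of probability at least $1-e^{-x}/2$ on which every chain satisfies

$$h_L(\pi_j,\pi_{j+1})\le2\rho_j\ \Longrightarrow\ |M(\pi_{j+1})-M(\pi_j)|\le2\rho_j\sqrt{2w}.\tag{3.3}$$

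Let $\theta^t$ be the switching parameter that equals $\theta$ on $[0,t)$ and $\theta_0$ afterwards, so that $M(\theta^t)=M_t^\theta$. By (3.2) and the Borel–Cantelli lemma, the following holds almost surely. For each $\theta$ and each rational $t\le L$, all but finitely many chains satisfy

$$h_L(\theta^t,\pi_{j+1})\le\rho_j\ \Longrightarrow\ |M_t^\theta-M(\pi_{j+1})|\le\rho_j\sqrt{2w}.\tag{3.4}$$

Also, almost surely $M^\theta_t=0$ whenever $h_t(\theta,\theta_0)=0$. We work on $\Omega_1\cap\Omega_2$, outside these null sets.

Fix $\theta$ and a rational $t\le\zeta$, and put $r=h_t(\theta,\theta_0)\le\rho_0$. We may assume that $r>0$ and that the integral in (3.1) is finite. Choose $i$ with $\rho_{i+1}<r\le\rho_i$, and put $p_l=\lceil H_t(\rho_l/50)\rceil$ for $l\ge i$.

Starting from $\pi_i=\theta_0$, Theorem 2.4 yields an infinite sequence of updates with $h_t(\theta,\pi_j)\le\rho_j$ for all $j\ge i$. Every $\pi_j$ equals $\theta_0$ from time $t$ on. Hence $h_L(\theta^t,\pi_j)\le\rho_j$ and $h_L(\pi_j,\pi_{j+1})\le2\rho_j$.

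Let $w_j$ be the weight of the chain ending in $\pi_{j+1}$. By subadditivity of the square root,

$$\sum_{j\ge i}\rho_j\sqrt{w_j}\lesssim\sum_{j\ge i}\rho_j\sum_{l=i}^j\sqrt{c(l,p_l)+x}=2\sum_{l\ge i}\rho_l\sqrt{c(l,p_l)+x}.\tag{3.5}$$

The intervals $(\rho_l/100,\rho_l/50]$, $l\ge i$, are disjoint and lie in $(0,r]$. For $\varepsilon$ in the $l$th interval we have $p_l\le2H_t(\varepsilon)$ and $2^lLp_l\le L^3H_t(\varepsilon)/\varepsilon$. It follows that

$$c(l,p_l)\le6H_t(\varepsilon)\big(m(\varepsilon)+\nu\log H_t(\varepsilon)\big).$$

So (3.5) is bounded by a multiple of the integral in (3.1).

In particular $\rho_j\sqrt{w_j}\to0$, and (3.4) gives $M(\pi_j)\to M_t^\theta$. Since $M(\pi_i)=0$, summing (3.3) over $j\ge i$ proves (3.1) for rational $t$. The left-hand side of (3.1) is continuous in $t$ and the right-hand side is non-decreasing, so the inequality extends to all $t\le\zeta$. □

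## 4. The rate of the MLE in models with limited memory

Suppose that $X$ satisfies (1.1) with true parameter $\theta_0$. The MLE at time $t$ maximizes

$$\ell_t(\theta)=\int_0^ta_\theta(s,Z_s)\cdot\sigma_s^{-1}dX_s-\frac12\int_0^t|a_\theta(s,Z_s)|^2ds .$$

Substituting (1.1) gives

$$\ell_t(\theta)-\ell_t(\theta_0)=M_t^\theta-\tfrac12h_t^2(\theta,\theta_0).\tag{4.1}$$

The next theorem applies to every parameter whose likelihood is not much smaller than that of $\theta_0$. In particular it covers exact and approximate maximizers, at fixed or random times.

**Theorem 4.1.** *Suppose that the model has memory $(\nu,L)$ up to time $\zeta$. Define $r_t$ by (1.3) with $m(\varepsilon)=\nu\log(L+L/\varepsilon)$, and let $x\ge0$. With probability at least $1-e^{-x}$, for all $t\le\zeta$ and all $\theta$ with $\ell_t(\theta)\ge\ell_t(\theta_0)-x$,*

$$h_t(\theta,\theta_0)\lesssim r_t+\sqrt x .$$

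**Proof.** Work on the event of Theorem 3.1. Put $r=h_t(\theta,\theta_0)$ and $\Phi(u)=\int_0^u\sqrt{mH_t}\,d\varepsilon$. We may assume that $r>r_t$. Since $\Phi(u)/u$ is non-increasing,

$$\Phi(r)\le rr_t\le r^2\le L^3 .$$

For $\varepsilon\le r$ this gives $\varepsilon\sqrt{H_t(\varepsilon)\log2}\le L^3$. Hence $H_t(\varepsilon)\le L^7/\varepsilon^2$, and so $\nu\log H_t(\varepsilon)\le7m(\varepsilon)$. Now (4.1) and (3.1) yield

$$\tfrac12r^2\le M_t^\theta+x\lesssim\Phi(r)+r\sqrt x+x\le r(r_t+\sqrt x)+x,$$

which implies the assertion. □

Suppose that $\Theta$ is an uncountable separable metric space on which $\ell_t$ and $h_t$ are continuous. We can apply the theorem to a countable dense subset containing $\theta_0$, whose packing numbers are no larger than those of $\Theta$. For $x>0$, the conclusion passes to the MLE over $\Theta$ by continuity.

We now turn to the diffusion model

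$$dX_t=b_{\theta}(t,X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\tag{4.2}$$

where $\sigma>0$ is constant and the $b_\theta$ are Borel functions. Our only assumption is that the quantity

$$L_t=2+t+\frac1\sigma\sup_{s\le t}|X_s-x_0|+\frac1\sigma\operatorname*{ess\,sup}_{s\le t}\ \sup_{\theta}|b_\theta(s,X_s)|$$

is finite for all $t$.

**Theorem 4.2.** *In the model (4.2), define $r_t$ by (1.3) with $m(\varepsilon)=d\log(L_t+L_t/\varepsilon)$, and let $x\ge0$. With probability at least $1-e^{-x}$, for all $t\ge0$ and all $\theta$ with $\ell_t(\theta)\ge\ell_t(\theta_0)-x$,*

$$h_t(\theta,\theta_0)\lesssim r_t+\sqrt x .$$

**Proof.** Take $Z=(X-x_0)/\sigma$ and $a_\theta(s,z)=b_\theta(s,x_0+\sigma z)/\sigma$. For $L=2^k$ with $k\ge2$, let $\zeta=\inf\{t:L_t>L/2\}$. Since $L_t$ is non-decreasing and left-continuous, $t\le\zeta$ if and only if $L_t\le L/2$. Condition (i) of Definition 2.1 follows.

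Let $\tilde Z$ be the Markov process started from $0$ with unit diffusion matrix and bounded drift $a_{\theta_0}1\{|a_{\theta_0}|\le L\}$. Up to $\zeta$, which is an optional time for the filtration of $Z$, the process $Z$ solves the same equation as $\tilde Z$ and stays in $S=[-L/2,L/2]^d$. Weak uniqueness for bounded drifts, which follows from Girsanov's theorem, therefore gives

$$\mathbb P(Z_{[0,u]}\in\cdot\,,\ u<\zeta)\le\mathbb P(\tilde Z_{[0,u]}\in\cdot\,,\ \tilde Z_s\in S\text{ for all }s\le u).$$

By Lemma A.1, the transition densities of $\tilde Z$ over a time $\delta\le1$ are at most $(2L/\delta)^d$. We have $(2L^2/\delta)^d\le(L/\delta)^{3d}$, so Lemma 2.1 applies to $\tilde Z$ with $\mu$ uniform on $S$. Thus the model has memory $(3d,L)$ up to time $\zeta$.

Apply Theorem 4.1 for each $k\ge2$, with $x+k$ in place of $x$. The exceptional probabilities add up to less than $e^{-x}$. Given $t$, use the smallest $k$ with $2^k\ge2L_t$. Then $t\le\zeta$ and $L\le L_t^3$, so

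$$3d\log(L+L/\varepsilon)\le9d\log(L_t+L_t/\varepsilon).$$

By concavity of the entropy integral, the radius in Theorem 4.1 is at most $3r_t$. Finally, $k\lesssim\log L_t\le r_t^2$ because $H_t\ge1$. □

The constant does not depend on $d$, $\sigma$, $\Theta$ or $\theta_0$, and $r_t$ is a function of the observations. The theorem therefore also provides confidence balls around the MLE that are valid at all times simultaneously.

The next result shows that the factor $d\log L_t$ is necessary for every estimator. We use a Brownian bridge to make a drift invisible in the filtration of the observations. This device is familiar from insider trading models (Back 1992). Lattimore (2023) proved a related lower bound for linear regression with adaptive covariates. The additional point here is to keep the pathwise entropy of the whole model small.

**Theorem 4.3.** *There is a universal constant $C\ge1$ such that for all integers $d,k\ge1$ and all sufficiently large $T$, there is a model (4.2) in $\mathbb R^d$, with $\sigma=1$ and drifts bounded by $\log\log T$, that has the following property. Put $t=kT$ and $r^2=kd\log T$. Let $A$ be the event that $L_t\le T^2$ and*

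$$\int_0^r\sqrt{d\log(L_t+L_t/\varepsilon)\,H_t(\varepsilon)}\,d\varepsilon\le Cr^2 .\tag{4.3}$$

*Then every estimator $\hat\theta$ based on $X_{[0,t]}$ satisfies*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(A,\ h_t(\hat\theta,\theta)>r/3\big)>1/3 .$$

On $A$ we have $r_t\le Cr$, so the bound of Theorem 4.2 is attained up to a constant. If $m$ were replaced by $\eta m$ for a small $\eta$, the radius on $A$ would be at most $(C^2\eta)^{1/4}r$. Hence no factor of smaller order than $d\log L_t$ is possible. Since $k$ is arbitrary, the factor cannot be exchanged for an additive term of that order either.

**Proof.** *The model.* Let $\kappa=\log\log T$ and $\Psi(v)=v\min\{1,(2\kappa/|v|-1)^+\}$. The map $\Psi$ is $1$-Lipschitz and bounded by $\kappa$. It is the identity for $|v|\le\kappa$ and vanishes for $|v|\ge2\kappa$.

Take $x_0=0$ and $\Theta=(\mathbb R^d)^k\cup\{*\}$, with $b_*=0$. For $u$ in the $i$th period $[(i-1)T,iT)$, write $s=iT+1-u$ and put

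$$b_\theta(u,z)=s^{-1/2}\,\Psi\big((\theta_i-z)/\sqrt s\big).$$

Both $\mathbb P_\theta$, in total variation, and $h_t$ depend continuously on $\theta$. So it makes no difference if $\Theta$ is replaced by a countable dense subset containing $*$.

*A coupling.* Let $X$ be a Brownian motion, and let $\gamma_1,\dots,\gamma_k$ be independent standard normal vectors, independent of $X$. Define $\xi_k=X_{kT}+\gamma_k$ and, for $i=k-1,\dots,1$,

$$\xi_i=X_{iT}+\frac{\xi_{i+1}-X_{iT}}{T+1}+\sqrt{\frac T{T+1}}\,\gamma_i .$$

The vectors $D_i=\xi_i-X_{iT}$ and $\xi_{l+1}-\xi_l$, $l\ge i$, are functions of $\gamma_i,\dots,\gamma_k$ and of the increments of $X$ after $iT$.

By backward induction, $D_i$ is standard normal and independent of $(\xi_{l+1}-\xi_l)_{l\ge i}$. Indeed, the induction hypothesis shows that $\xi_{i+1}-X_{iT}$ has covariance $(T+1)I$ and is independent of the differences with $l>i$. Then $D_i$ has covariance $I$ and is uncorrelated with $\xi_{i+1}-\xi_i=(\xi_{i+1}-X_{iT})-D_i$.

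Moreover, $\xi_1,\dots,\xi_{i-1}$ are functions of $\xi_i$, $X_{[0,(i-1)T]}$ and $\gamma_1,\dots,\gamma_{i-1}$. It follows that, given $\xi$ and the earlier periods, $X$ evolves in period $i$ as a Brownian bridge that reaches $\xi_i$ at time $iT+1$. Its drift is $(\xi_i-X_u)/s$.

Each process $Y^i_s=\xi_i-X_{iT+1-s}$, $1\le s\le T+1$, has the law of a standard Brownian motion restricted to that interval. Let $\Gamma$ be the event that for all $i$,

$$\sup_{1\le s\le T+1}\frac{|Y^i_s|}{\sqrt s}\le\kappa,\qquad\frac d2\log T\le\int_1^{T+1}\frac{|Y^i_s|^2}{s^2}\,ds\le2d\log T .$$

Then $\mathbb P(\Gamma)\to1$ as $T\to\infty$. This follows from the law of the iterated logarithm and the ergodic theorem for the Ornstein–Uhlenbeck process.

On $\Gamma$ the bridge drift coincides with $b_\xi$. By pathwise uniqueness, the conditional law of $X$ given $\xi=\theta$ agrees with $\mathbb P_\theta$ on the section of $\Gamma$ at $\theta$.

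*The entropy on $\Gamma$.* For large $T$ we clearly have $L_t\le T^2$ on $\Gamma$. Fix a period, drop the index $i$, and put $R^2=2d\log T$. The drifts along the path in this period form a set isometric to

$$\{f_v:v\in\mathbb R^d\}\subset L^2([1,T+1],ds/s),\qquad f_v(s)=\Psi\big((Y_s+v)/\sqrt s\big).$$

This set contains the zero function. We have $f_v(s)=0$ if $3\kappa\sqrt s\le|v|$, and $|f_v(s)-f_{v'}(s)|\le|v-v'|/\sqrt s$. We bound the covering number $n(\varepsilon)$ of the set in two ways.

First, $f_v$ is within distance $3\kappa$ of $f_01\{s\ge|v|^2/(9\kappa^2)\}$. Since $\|f_0\|\le R$, these truncations of $f_0$ are covered by $1+R^2/\eta^2$ balls of radius $\eta$. Hence

$$n(\varepsilon)\le1+4R^2/\varepsilon^2\qquad(\varepsilon\ge6\kappa).$$

Second, split $\mathbb R^d$ into $S_0=\{|v|\le6\kappa\}$ and the shells $S_j=\{3\kappa2^j<|v|\le6\kappa2^j\}$, $j\ge1$. On $S_j$ we have $\|f_v-f_{v'}\|\le2^{-j}|v-v'|$, and $f_v=0$ if $4^j\ge T+1$. The usual volume bound then gives, for large $T$,

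$$n(\varepsilon)\le(1+12\kappa/\varepsilon)^d\log T\qquad(\varepsilon>0).$$

Let $\bar n(\varepsilon)$ be the first bound for $\varepsilon\ge6\kappa$ and the second otherwise. Taking products over the periods, we get $N_t(2\sqrt k\,\varepsilon)\le\bar n(\varepsilon)^k$. The integral in (4.3) is therefore at most

$$2kR\int_0^R\sqrt{\big(1+\log(1+1/\varepsilon)\big)\big(1+\log\bar n(\varepsilon)\big)}\,d\varepsilon .$$

The range $[6\kappa,R]$ contributes at most a universal multiple of $R$ to the last integral. For fixed $d$, the range $[0,6\kappa]$ contributes $O(\kappa^{3/2})=o(R)$. Since $kR^2=2r^2$, we conclude that $\Gamma\subset A$ for a universal $C$ and all large $T$.

*Conclusion.* On $\Gamma$ we have $h_t(*,\xi)\ge r/\sqrt2>2r/3$. So $\hat\theta$ is at distance more than $r/3$ from $*$ or from $\xi$. The unconditional law of $X$ is $\mathbb P_*$, and hence

$$\mathbb P(\Gamma)\le\mathbb P_*\big(A,\ h_t(\hat\theta,*)>r/3\big)+\int\mathbb P_\theta\big(A,\ h_t(\hat\theta,\theta)>r/3\big)\,\mathbb P(\xi\in d\theta).$$

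The left-hand side exceeds $2/3$ for large $T$, which completes the proof. □

## 5. Examples

In the first three examples the model is (4.2), with time-independent drifts bounded by $1$. The estimator $\hat\theta$ is any maximizer of $\ell_t$ up to an error of $1$, and we write

$$\mathcal E_t=\frac1t\int_0^t|b_{\hat\theta}(X_s)-b_{\theta_0}(X_s)|^2ds=\frac{\sigma^2}{t}h_t^2(\hat\theta,\theta_0).$$

Constants in this section may depend on $d$ and on the parameters of the function class.

### 5.1. Classes with a uniform entropy bound

Let $\sigma=1$. Suppose that for some $q\in(0,2)$ the logarithms of the $\eta$-packing numbers of $\{b_\theta\}$ in $L^2(Q)$ are $\lesssim\eta^{-q}$, uniformly over all probability measures $Q$. No continuity of the drifts is needed.

Taking for $Q$ the normalized occupation measure gives $H_t(\varepsilon)\lesssim1+(\sqrt t/\varepsilon)^q$. Since $L_t=O_P(t)$, Theorem 4.2 yields

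$$\mathcal E_t=O_P\big((\log t/t)^{2/(2+q)}\big),\qquad t\to\infty .$$

Up to the logarithm, this is the usual rate for independent data. It holds in every dimension, whatever the long-time behaviour of the diffusion.

### 5.2. Perturbed dynamical systems in several dimensions

Now suppose that the drifts lie in the unit ball of the Hölder space $C^\alpha(\mathbb R^d)$, with $\alpha>1$. For dyadic $\eta\le1$, let $\mathcal N_t(\eta)$ be the number of closed cubes of the grid $\eta\mathbb Z^d$ that the path meets up to time $t$. The argument of Kolmogorov and Tikhomirov (1961) gives

$$H_t(C\eta^\alpha\sqrt t/\sigma)\lesssim\mathcal N_t(\eta)+\log(1/\eta).\tag{5.1}$$

To see this, round the derivatives of each order $l<\alpha$ at the centre of each cube to multiples of $\eta^{\alpha-l}$. The rounded values determine the function on the cubes up to an error of order $\eta^\alpha$. As the path is connected, the cubes can be ordered so that each touches an earlier one. There are $\lesssim\eta^{-C}$ possibilities for the first cube, and Taylor's formula leaves a bounded number for each later cube.

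Next we claim that for $t\ge1$,

$$\mathcal N_t(\eta)\le\Xi\,(t/\eta+t\sigma^2/\eta^2)\quad\text{for all dyadic }\eta\le1,\tag{5.2}$$

where $\Xi$ is bounded in probability, uniformly in $t$ and $\sigma$. Cut $[0,t]$ into $n=\lceil t/\eta+t\sigma^2/\eta^2\rceil$ equal pieces. On the $i$th piece the path has diameter at most $\eta(1+\omega_i)$, where the $\omega_i$ are independent copies of the diameter of a Brownian path on $[0,1]$. So $\mathcal N_t(\eta)\lesssim\sum_i(1+\omega_i)^d$. By Chebyshev's inequality, for large $y$ this sum exceeds $yn$ with probability $\lesssim\eta/y^2$. Summing over dyadic $\eta$ proves (5.2).

**Proposition 5.1.** *For every $d\ge1$ and $\alpha>1$, as $\sigma\to0$,*

$$\mathcal E_1=O_P\Big(\big(\sigma^2\log(1/\sigma)\big)^{2\alpha/(2\alpha+1)}\Big).$$

**Proof.** Here $L_1=O_P(1/\sigma)$. Put $\eta=(\sigma^2\log(1/\sigma))^{1/(2\alpha+1)}$ and $r=\eta^\alpha/\sigma$. By (5.1) and (5.2), the integral in (1.3) is, in probability, of order at most

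$$\sigma^{-1}\sqrt{\log(1/\sigma)}\,\big(\eta^{\alpha-1/2}+\sigma\eta^{\alpha-1}\big)\lesssim r^2 .$$

Hence $r_1=O_P(r)$, and Theorem 4.2 applies. □

The exponent is the one found for $d=1$ in Section 5.2 of van Zanten (2005). His argument uses the entropy integral for the uniform norm, which in dimension $d$ is finite only if $\alpha>d/2$.

### 5.3. Random rates over long time intervals

Keep the Hölder class and take $\sigma=1$. Let $V_t=\mathcal N_t(1)$ be the number of unit cubes visited up to time $t$. This variable need not have a deterministic order of growth.

**Proposition 5.2.** *As $t\to\infty$,*

$$\mathcal E_t=O_P(1)\cdot\begin{cases}\big(V_t\log t/t\big)^{2\alpha/(2\alpha+d)},&\alpha>d/2,\\[3pt]\sqrt{\log t}\,\big(V_t/t\big)^{(\alpha-1)/(d-2)},&1<\alpha<d/2 .\end{cases}$$

**Proof.** We have $\mathcal N_t(\eta)\lesssim V_t\eta^{-d}$ and $L_t=O_P(t)$. Together with (5.1) and (5.2), this shows that for $r=\sqrt t\,\eta^\alpha$ with $\eta\le1$, the integral in (1.3) is at most

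$$O_P(1)\sqrt t\int_0^\eta\sqrt{\log(t/u)\,\min\{V_tu^{-d},tu^{-2}\}}\ u^{\alpha-1}du .$$

The factor $O_P(1)$ does not depend on $\eta$. Choose $\eta$ so that $\eta^{2\alpha}$ equals the stated rate. We may assume that $\eta\le1$, because $\mathcal E_t\le4$.

If $\alpha>d/2$, the display is of order at most $\sqrt{tV_t\log t}\,\eta^{\alpha-d/2}$. If $1<\alpha<d/2$, splitting the integral at $u_*=(V_t/t)^{1/(d-2)}$ shows that it is of order at most $t\sqrt{\log t}\,u_*^{\alpha-1}$. In both cases this equals $r^2$, and Theorem 4.2 applies. □

### 5.4. A covariate with long memory

One might suspect that Theorem 4.1 holds simply because the covariate takes, in effect, only polynomially many values. The following example, modelled on the tree codes of Schulman (1996), shows that this is not enough.

Let $k\ge9$ and $T=k^3$. Divide $[0,T)$ into $k$ periods of $k^2$ unit steps each. For $\theta\in\{\pm1\}^k$ write $\theta_{<i}=(\theta_1,\dots,\theta_{i-1})$. For each step $u$ in period $i$, choose a map $g_u:\{\pm1\}^{i-1}\to\{1,\dots,T\}$. We require that for every pair $\theta,\psi$ there are fewer than $k$ steps at which $\theta_{<i}\ne\psi_{<i}$ but $g_u(\theta_{<i})=g_u(\psi_{<i})$. Independent uniformly random maps violate this with probability at most $4^k/k!<1$, so such maps exist.

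Let $\xi_i$ be the sign of the increment of a scalar Brownian motion $W$ over period $i$. During step $u$ of period $i$, put

$$Z_s=g_u(\xi_{<i}),\qquad a_\theta(s,z)=k^{-1}\theta_i\,1\{z=g_u(\theta_{<i})\}.$$

Add a true parameter $\theta_0$ with $a_{\theta_0}=0$. The covariate is adapted and takes at most $T$ values, and condition (i) holds with $L=\zeta=T$.

Suppose that $\theta$ first differs from $\xi$ at index $j$. Along the path, $a_\theta$ equals $a_\xi$ before period $j$ and $-a_\xi$ during that period. Afterwards it is non-zero on fewer than $k$ steps. So every drift lies within distance $k^{-1/2}$ of one of $k+2$ functions.

Consequently $N_T(\varepsilon)\le k+2$ for $\varepsilon\ge2k^{-1/2}$, while always $N_T(\varepsilon)\le2^k+1$. For any fixed $\nu$ this gives $r_T=O(\log T)$.

On the other hand, $h_T^2(\xi,\theta_0)=k=T^{1/3}$, and

$$\ell_T(\xi)-\ell_T(\theta_0)=\sum_{i=1}^k\big(|\gamma_i|-\tfrac12\big)$$

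with independent standard normal $\gamma_i$. This is positive with probability tending to one. Thus without condition (ii) the conclusion of Theorem 4.1 fails by a power of $T$.

## Appendix: A bound for transition densities

Sharp estimates of the following kind were obtained by Qian and Zheng (2002). We include a short proof of the version needed in Theorem 4.2.

**Lemma A.1.** *Let $dY_u=v_u\,du+dW_u$ in $\mathbb R^d$, where $v$ is progressively measurable and $|v_u|\le L$. For every starting point and every $\delta>0$, the law of $Y_\delta$ has a density bounded by $((2\pi\delta)^{-1/2}+L)^d$.*

**Proof.** Fix $y\in\mathbb R^d$. By Lévy's theorem, the processes $B^i=\int\operatorname{sgn}(Y^i-y^i)\,dW^i$ are independent Brownian motions, where $\operatorname{sgn}0=-1$. Tanaka's formula on the intervals $[u,\delta]$ gives

$$|Y^i_\delta-y^i|\ge\max_{u\le\delta}\big(B^i_\delta-B^i_u-L(\delta-u)\big).$$

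The right-hand sides are independent. By time reversal, each is distributed as $\max_{u\le\delta}(B^1_u-Lu)$. With $G$ denoting the standard normal distribution function, this maximum is at most $\eta$ with probability

$$G\Big(\frac{L\delta+\eta}{\sqrt\delta}\Big)-e^{-2L\eta}\,G\Big(\frac{L\delta-\eta}{\sqrt\delta}\Big)\le2\eta\big((2\pi\delta)^{-1/2}+L\big).$$

Hence the probability that $Y_\delta$ lies in a given cube is at most $((2\pi\delta)^{-1/2}+L)^d$ times the volume of the cube. This proves the lemma. □
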